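# Minimax Rates for Reinforcement Learning in Smooth Systems with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how fast a good policy can be learned for a system $X_{t+1}=f(X_t,a_t,W_t)$ on $[0,1]^d$ with finitely many actions and a known reward. The map $f$ is unknown and has $s$ bounded derivatives in the state. The i.i.d. noise has an arbitrary unknown law. Regret is averaged over the initial state, the data must cover the reachable states, and the horizon is either fixed or infinite with sufficient discounting. The minimax regret from $m$ transitions per action is $m^{-\rho_\kappa}$, where

$$\rho_\kappa=\min\left\{\frac{s}{2s+d},\ \frac{(d+2+\kappa)s-(d-\kappa)}{4ds-2(d-\kappa)}\right\}.\tag{1}$$

Here $\kappa=0$ for Lipschitz rewards and arbitrary sampling distributions, and $\kappa=1$ for $s\ge2$, rewards with a Lipschitz gradient, and uniform sampling and initial distributions. The exponent is at least $1/4$ once $s\ge d/2$, but it never exceeds $1/4+3/(4d)$. Smoothness therefore lifts the curse of dimensionality from the exponent, yet it can leave reinforcement learning polynomially harder than regression.

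**Keywords:** Reinforcement Learning, Markov Decision Process, Minimax Rate, Curse of Dimensionality, Kernel Smoothing

## 1. Introduction

Ormoneit and Sen [12] formulated the control of a continuous-state Markov Decision Process (MDP) as a problem of non-parametric statistics, and they made two comparisons with regression. First, reinforcement learning contains regression and so inherits its curse of dimensionality. They contrast this with Rust's algorithm [17], which escapes the curse but needs the transition density. Second, the maximum in Bellman's equation causes errors that regression does not have.

In regression the curse is lifted by smoothness. With $s$ derivatives the optimal error is $m^{-s/(2s+d)}$ [19], which approaches $m^{-1/2}$. Does smoothness of the *system* do the same for reinforcement learning? The difficulty is that the maximum over actions creates kinks in the value function, and general noise does not remove them. The action-value function may fail to be differentiable however large $s$ is.

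The exponent (1) answers this question, in the setting of the abstract. For large $s$ and $d$, an $\varepsilon$-optimal policy requires about $\varepsilon^{-4}$ observations, compared with about $\varepsilon^{-2}$ in regression and $\varepsilon^{-(d+2)}$ in Lipschitz problems. In the case $\kappa=1$ our lower bound uses fixed, infinitely differentiable rewards, so the gap to regression is caused by the maximum itself. The lower bounds also hold for adaptive sampling.

For affine systems with random coefficients and a finite horizon, we obtain a sample size that is polynomial in $d$. We also show that no kernel-based operator whose weights depend only on the starting points has a dimension-free error exponent. All results concern sample size. Our estimator is not computationally efficient.

For Lipschitz problems, nearest-neighbor methods attain the optimal exponent $1/(d+2)$ [23]. Maran et al. [9, 10] obtain faster rates by assuming that the Bellman optimality operator produces smooth functions, which already fails for $f(x,a,w)=x$. The closest dimension-free result that we know is the $m^{-1/4}$ bound of Long, Han and E [8], who assume a Barron or reproducing-kernel representation of the transition kernel. Wang, Blanchet and Glynn [21] study known dynamics with an unknown noise law. Related statistical problems are random coefficient regression [7] and the multiscale estimation of smooth conditional distributions [20]. We assume no smoothness of densities or of value functions.

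Several of our tools are classical. Fourth-root rates for convex hulls come from Maurey's sampling argument [15, 2, 5]. Corrections of order $1/d$ to such exponents are known for shallow ReLU networks [18, 13], whose ridge constructions resemble one of ours. Our estimator combines Yatracos' minimum distance method [22] with fitting a model to value targets [6, 1], and the error propagation follows [11]. To our knowledge, the exponents (1) and the matching bounds are new.

Section 2 describes the model. Sections 3 and 4 construct the estimator and the learning algorithm. Section 5 contains the main theorems, Section 6 discusses the curse of dimensionality, and Section 7 concludes. Assumptions and proofs are in the Appendix.

## 2. Markov Decision Processes

Let $\mathcal X=[0,1]^d$ and $A=\{1,\dots,M\}$, with $M\ge2$. The state evolves by $X_{t+1}=f(X_t,a_t,W_t)$, where $X_0\sim\nu$ and the $W_t$ are i.i.d. and unobserved. The noise may be discrete, degenerate or infinite-dimensional, and it need not be additive. The value and the regret of a policy are

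$$\mathrm{Val}(\pi)=E^\pi\sum_{0\le t<T}\alpha^t r(X_{t+1},X_t,a_t),\qquad \mathrm{Reg}(\pi)=\sup_{\pi'}\mathrm{Val}(\pi')-\mathrm{Val}(\pi).$$

As in [12], the learner knows $r$ and receives, for each action, a set $S^a$ of $m$ transitions $(x_i,y_i)$. The starting points have law $\mu$. The unknown object is the expectation operator

$$\Gamma_aJ(x)=E\,G(f(x,a,W),x),\qquad G(y,x)=r(y,x,a)+\alpha J(y).\tag{2}$$

We treat two cases together. The *Lipschitz case*, $\kappa=0$, consists of Assumptions 1–5 in Appendix A.1. The *regular case*, $\kappa=1$, adds Assumption 6.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $d,s,M,T,\alpha$ and the bounds $K,L,D$ in the assumptions, all of which the learner knows. The symbol $\asymp$ hides such constants, and $\lesssim$ also hides a power of $\log n$, where $n\ge2$ is the number of transitions in use. A *dyadic* number is one of $1,\frac12,\frac14,\dots$

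## 3. Multiscale Approximation of the Expectation Operator

Call $J$ *tame* if it is bounded by $C_*$ and $C_*$-Lipschitz and if, in the regular case, $J+C_*|x|^2$ is convex. Lemma 1 will fix $C_*$. In the Lipschitz case we extend $J$ to $\mathbb R^d$ with the same bound and Lipschitz constant. In the regular case we extend $J+C_*|x|^2$ to a convex Lipschitz function $\bar J$ and put $J=\bar J-C_*|x|^2$.

Since $G$ is known, we can split it into scales before averaging. Let $\phi$ be a smooth even probability density supported in the unit ball of $\mathbb R^{2d}$, and let $\phi_\eta$ be its rescaling to radius $\eta$. For a dyadic $\eta_*\le1/2$ define

$$G_1=G*\phi_1,\qquad G_\eta=G*\phi_\eta-G*\phi_{2\eta}\quad(\eta_*<\eta<1),\qquad G_{\eta_*}=G-G*\phi_{2\eta_*}.$$

Then $G=\sum_\eta G_\eta$, summed over dyadic $\eta\in[\eta_*,1]$. The fine pieces are rough, but they have small variance.

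An *admissible model* is a random map $f'(\cdot,W')$ satisfying Assumption 1. In the regular case we also require that $f'(X,W')$ have density at most $D$ when $X$ is uniform. The true system under each action is admissible. Write $P^{f'}G(x)=E\,G(f'(x,W'),x)$.

Let $\|\cdot\|$ denote the supremum norm on $\mathcal X$ in the Lipschitz case and the $L^1$ norm in the regular case. For each $\eta$, take a finite $\|\cdot\|$-net $\mathcal H_\eta$ of the set $\{P^{f'}G_\eta: f'\text{ admissible}\}$, and put

$$\mathcal S_\eta=\{\operatorname{sign}(h-h'):h,h'\in\mathcal H_\eta\}.$$

Given $n$ transitions under action $a$, let $\hat\mu$ be the empirical law of their starting points in the Lipschitz case, and the uniform law in the regular case. Define

$$\mathcal E_\eta(f')=\max_{v\in\mathcal S_\eta}\left|\frac1n\sum_{i=1}^n v(x_i)G_\eta(y_i,x_i)-\int v\,P^{f'}G_\eta\,d\hat\mu\right|.$$

Choose an admissible $\hat f$ that minimizes $\sum_\eta\mathcal E_\eta$ to within $K/n$, and set

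$$\hat\Gamma_aJ=P^{\hat f}G.\tag{3}$$

The admissible models are separable for the supremum over $x$ of the Wasserstein distance between their transition laws, and $\mathcal E_\eta$ is continuous for this distance. We take $\hat f$ to be the first suitable member of a fixed dense sequence. All estimates below then take countably many values and are measurable.

## 4. Approximate Dynamic Programming

Put $H=T$ if $T<\infty$, and $H=\lceil\log m/\log(1/\alpha)\rceil$ otherwise. Divide each $S^a$ into $H$ blocks of size $n=\lfloor m/H\rfloor$. Starting from $\hat J_H=0$, use block $t$ to compute

$$\hat Q_{t,a}=\hat\Gamma_a\hat J_{t+1},\qquad \hat J_t=\max_a\hat Q_{t,a},\qquad t=H-1,\dots,0.\tag{4}$$

The policy $\hat\pi$ maximizes $\hat Q_{t,a}(X_t)$ at times $t<H$ and takes action 1 afterwards. Each update is an exact expectation under some admissible model, which keeps the iteration stable.

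**LEMMA 1.** *For a suitable constant $C_*$, every $\hat J_t$ is tame. Moreover,*

$$\mathrm{Reg}(\hat\pi)\le 2D\sum_{t<H}\sum_a\|\hat Q_{t,a}-\Gamma_a\hat J_{t+1}\|_{L^1(\mu)}+\mathbb 1(T=\infty)\frac{2K}{(1-\alpha)m}.$$

## 5. Optimal Bandwidths and Minimax Rates

Each scale receives its own bandwidth. Put

$$\tau=\min\left\{s+\kappa,\ 1+\kappa+\frac{(d-\kappa)(s-1)}{2s}\right\},\qquad\beta=2\tau+d-2-\kappa.$$

Note that $\tau\ge1+\kappa$ and $\beta\ge d$. Let $\eta_*$ be the largest dyadic number not exceeding $n^{-1/\beta}$. Let $b_\eta$ be the largest dyadic number not exceeding $\eta(\eta_*/\eta)^{\beta/(2s+d)}$.

**LEMMA 2.** *For tame $J$, the net $\mathcal H_\eta$ can be chosen with elements bounded by $C\eta$, with $\log|\mathcal H_\eta|\lesssim b_\eta^{-d}$, and with radius $\lesssim\eta^\tau(b_\eta/\eta)^s$.*

Local polynomials alone would give $\eta^{1+\kappa}$ in place of $\eta^\tau$. The gain arises because $P^{f'}G_\eta$ is an average over the noise. A sample of noise realizations captures most of it, and polynomials are needed only for the residual.

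**LEMMA 3.** *For every fixed tame $J$, the estimate (3) satisfies $E\|\hat\Gamma_aJ-\Gamma_aJ\|_{L^1(\mu)}\lesssim n^{-\rho_\kappa}$.*

The next two theorems are our main result.

**THEOREM 1.** *In the Lipschitz case ($\kappa=0$) and in the regular case ($\kappa=1$), the policy defined by (4) satisfies, for all sufficiently large $m$,*

$$E\,\mathrm{Reg}(\hat\pi)\le C(\log m)^C\,m^{-\rho_\kappa}.$$

**THEOREM 2.** *In either case, let $D$ exceed a constant $D_0(d,s,K,L)$. For all sufficiently large $m$ and every learner, there is an MDP satisfying the assumptions on which*

$$E\,\mathrm{Reg}(\hat\pi)\ge c\,(m\log m)^{-\rho_\kappa}.$$

*This remains true if the learner chooses the states and actions of its $Mm$ transitions adaptively, with fresh noise for each. The MDP can be taken to have uniform $\mu$ and $\nu$ and transition densities bounded by $D_0$.*

Elementary algebra gives

$$\min\left\{\frac{s}{2s+d},\frac14\right\}\le\rho_\kappa\le\frac14+\frac{2+\kappa}{4d}.$$

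For $s\le d/2$, reinforcement learning thus has exactly the regression exponent, despite the kinks. For $d\ge3+\kappa$ and large $s$ (for instance $s\ge d^2$), its exponent is strictly smaller.

When the learner can run episodes of fixed length, the coverage assumption is unnecessary.

**COROLLARY 1.** *Fix $2\le T<\infty$, let Assumptions 1 and 2 hold, and let $\nu$ be arbitrary and unknown. Among learners that interact with the system for $N$ episodes and then return a policy, the minimax expected regret is $N^{-\rho_0}$, up to constants and logarithmic factors.*

## 6. The Curse of Dimensionality in Reinforcement Learning

The constants above may grow rapidly with $d$ and $T$. They can be controlled for *affine systems*, in which each $f(\cdot,a,w)$ is affine and the coefficients have an arbitrary unknown joint law.

**THEOREM 3.** *For affine systems in the Lipschitz case with $T<\infty$, there is a learner with*

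$$E\,\mathrm{Reg}(\hat\pi)\le C_0\,DMKT^2\left(\frac{d^3T^3\log^2((2+L)dm)}{m}\right)^{1/4},$$

*where $C_0$ is an absolute constant. If $D\ge D_0$ and $m$ is large, every learner has expected regret at least $c(m\log m)^{-(d+2)/(4d)}$ on some affine system.*

Hence $1/4$ is the best exponent that is valid in all dimensions, even for affine systems. Local averaging cannot estimate the expectation operator at such a rate.

**THEOREM 4.** *Let $r=0$, let $J(y)=(y^1-\frac12)_+$, where $y^1$ is the first coordinate, and let $\mu$ be uniform. Let $k_i(x)$ be any real weights that depend only on $x$ and on the starting points $x_1,\dots,x_m$. There is an affine system satisfying Assumption 1, with transition density at most $C$, for which*

$$E\int_{\mathcal X}\Big|\sum_i k_i(x)\,\alpha J(y_i)-\Gamma_aJ(x)\Big|\,dx\ge c\,m^{-3/d}.$$

This covers the operator of [12], nearest neighbors, local polynomials and kernel ridge regression, provided that their tuning does not use the successor states.

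## 7. Conclusions

We have found the minimax exponent of policy learning in smooth systems with arbitrary noise, under the assumptions of Appendix A.1. It equals the regression exponent for $s\le d/2$, and in high dimensions it saturates near $1/4$. The maximum in Bellman's equation suffices to cause this saturation.

It remains open whether these rates can be attained efficiently or without knowing $s$. We also do not know the optimal dependence on the horizon, or the infinite-horizon rate when Assumption 3 fails.

## Appendix

### A.1. Assumptions

Derivatives are measured in operator norm. The constants satisfy $K,L>0$ and $D\ge1$, and $s\ge1$ is an integer.

1. *The map $f$ is measurable with values in $\mathcal X$. Each $f(\cdot,a,w)$ is of class $C^s$, with $|\nabla f|\le L$ and $|\nabla^kf|\le K$ for $2\le k\le s$.*
2. *Each $r(\cdot,\cdot,a)$ is a known function on $\mathbb R^{2d}$ that is bounded by $K$ and $K$-Lipschitz.*
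3. *We have $2\le T\le\infty$ and $0<\alpha\le1$. If $T=\infty$, then $\alpha\max(1,L)^{1+\kappa}<1$.*
4. *All transitions are independent. In $S^a$, $x_i\sim\mu$ and $y_i=f(x_i,a,W_i)$ with fresh noise $W_i$. The laws $\mu$ and $\nu$ may be unknown.*
5. *Under every policy and for every $t<T$, the law of $X_t$ is at most $D\mu$.*
6. *(Regular case only.) We have $s\ge2$, the gradient of $r$ is $K$-Lipschitz, and $\mu$ and $\nu$ are uniform on $\mathcal X$.*

For uniform $\mu$ and $\nu$, Assumption 5 holds whenever the transition densities are bounded by $D$.

### A.2. Proofs of Theorems and Lemmata

We use the following standard facts.

* **(F1)** Bernstein's maximal inequality [3]. Consider $N$ averages, each of $n$ i.i.d. variables bounded by $B$ and of variance at most $v$. Their largest deviation from their means has expectation at most an absolute constant times $\sqrt{v\log(2N)/n}+B\log(2N)/n$.
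* **(F2)** The Bramble–Hilbert lemma [4]. On a cube of side $b$, a $C^s$ function $R$ is within $Cb^s\|\nabla^sR\|_p$ of a polynomial of degree less than $s$ in $L^p$, for $p=1$ and $p=\infty$.
* **(F3)** For independent random signs $\sigma_i$ and real $a_i$, Khintchine's inequality gives $E|\sum\sigma_ia_i|\ge(\frac12\sum a_i^2)^{1/2}$. For $a_i$ in a Hilbert space, $P(|\sum\sigma_ia_i|>t)\le2\exp(-t^2/(2\sum|a_i|^2))$ [14].
* **(F4)** If $E_Qe^{tZ}\le e^{Bt^2/2}$ for all real $t$, then $E_PZ\le\sqrt{2B\,\mathrm{KL}(P\|Q)}$ [3, 16].

Coordinates are denoted by superscripts, and $\mathbf e_1,\dots,\mathbf e_d$ are the unit vectors.

**Proof of Lemma 1:** Suppose that $J$ is bounded by $K_0$ and $K_1$-Lipschitz, and let $f'$ be one realization of an admissible model. Then $x\mapsto G(f'(x),x)$ is bounded by $K+\alpha K_0$ and has Lipschitz constant $K(1+L)+\alpha LK_1$.

In the regular case, suppose also that $J+\frac12K_2|x|^2$ is convex. If $\bar x$ is the midpoint of $x$ and $x'$, then $f'(\bar x)$ is within $K|x-x'|^2/8$ of the midpoint of $f'(x)$ and $f'(x')$. Hence

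$$J(f'(\bar x))\le\tfrac12J(f'(x))+\tfrac12J(f'(x'))+\tfrac18(L^2K_2+KK_1)|x-x'|^2.$$

The reward term has a Lipschitz gradient. So $G(f'(x),x)$ has the same convexity property, with $C+\alpha KK_1+\alpha L^2K_2$ in place of $K_2$. All three properties survive expectations and maxima. By Assumption 3 the three recursions remain bounded, which proves tameness.

Let $\varepsilon_t=\max_a|\hat Q_{t,a}-\Gamma_a\hat J_{t+1}|$. By telescoping, the $H$-step value of any policy $\pi$ is

$$\int\hat J_0\,d\nu+\sum_{t<H}\alpha^tE^\pi\big[(\Gamma_{a_t}\hat J_{t+1}-\hat J_t)(X_t)\big].$$

The bracket is at most $\varepsilon_t(X_t)$ for every $\pi$, and at least $-\varepsilon_t(X_t)$ for $\hat\pi$. Subtract and apply Assumption 5. If $T=\infty$, truncation changes each value by at most $K\alpha^H/(1-\alpha)$, and $\alpha^H\le1/m$. ■

**Proof of Lemma 2:**

*(i) An envelope.* In the Lipschitz case let $\theta_\delta\equiv1$. In the regular case let

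$$\theta_\delta(y)=\delta+\operatorname{diam}\{\nabla\bar J(y'):|y'-y|<\delta\},$$

where $y'$ runs over points of differentiability. In both cases $\theta_\delta(y)\le\theta_{\delta'}(y')$ if $|y-y'|\le\delta'-\delta$. We claim that for bounded $\delta$, admissible $f'$ and uniform $X$,

$$\delta^\kappa\le\theta_\delta\le C,\qquad E\,\theta_\delta(f'(X,W'))\le C\delta^\kappa.\tag{A.1}$$

Only the last bound, for $\kappa=1$, needs proof. Put $h=2\sqrt d\,\delta$ and

$$\omega(y)=\sum_i\big[\bar J(y+h\mathbf e_i)+\bar J(y-h\mathbf e_i)-2\bar J(y)\big].$$

Subtract from $\bar J$ a supporting affine function at $y$. The result is convex, non-negative, and at most $\omega(y)$ at the points $y\pm h\mathbf e_i$. Their convex hull contains the ball of radius $2\delta$ about $y$. So its gradient is at most $\omega(y)/\delta$ on the ball of radius $\delta$, and $\theta_\delta\le\delta+2\omega/\delta$.

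The integral of the $i$th term of $\omega$ over $y^i\in[0,1]$ telescopes to two integrals of first differences over intervals of length $h$. Thus $\int_{\mathcal X}\omega\le Ch^2$. The density bound for admissible models now gives (A.1).

Next, on any fixed bounded set,

$$|\nabla^jG_\eta(y,x)|\le C\eta^{1-j}\theta_{3\eta}(y).\tag{A.2}$$

This holds for $0\le j\le s+1$ if $\eta>\eta_*$. If $\eta=\eta_*$, it holds for $j=0$, and almost everywhere for $j=1$.

For $\eta=1$ the bound is immediate. For $\eta<1$, subtracting an affine function from $G$ does not change $G_\eta$, because $\phi$ is even. After a suitable subtraction, $|\nabla G|\le C\theta_{3\eta}(y)$ and $|G|\le C\eta\theta_{3\eta}(y)$ on the ball of radius $3\eta$ about $(y,x)$. Differentiating the kernels gives (A.2).

*(ii) Polynomial approximation of the model.* Fix $\eta$ and an admissible model, written $f(x,w)$. Let $k=s$ if $\eta>\eta_*$, and $k=0$ otherwise. Derivatives in $x$ are taken inside the dyadic cubes of side $\eta$.

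Let $\ell_0$ be the largest dyadic number with $\ell_0^s\le\eta$. For dyadic $\ell\in[\eta,\ell_0]$, define $f_\ell(\cdot,w)$ on each dyadic cube of side $\ell$ as the Taylor polynomial of $f(\cdot,w)$ of degree $s-1$ at the center, with coefficients rounded to multiples of $\eta^s$. At most $n^C$ polynomials occur, and

$$|\nabla^j(f-f_\ell)|\le C\ell^{s-j}\le C\ell^s\eta^{-j},\qquad0\le j\le s.\tag{A.3}$$

Write $G_\eta(f,x)=\sum_\ell a_\ell+a_*$, where

$$a_{\ell_0}=G_\eta(f_{\ell_0},x),\quad a_\ell=G_\eta(f_\ell,x)-G_\eta(f_{2\ell},x)\ \ (\ell<\ell_0),\quad a_*=G_\eta(f,x)-G_\eta(f_\eta,x).$$

Then

$$|\nabla^ka_\ell|\le C\ell^s\eta^{-k}\theta_{C\eta}(f),\qquad|\nabla^ka_*|\le C\eta^{s-k}\theta_{C\eta}(f).\tag{A.4}$$

To see this, note that all $f_\ell$ lie within $C\eta$ of $f$ and have bounded derivatives. For $a_{\ell_0}$, use the chain rule, (A.2) and $\eta\le2^s\ell_0^s$. For the differences with $k=0$, use the Lipschitz bound in (A.2). For $k=s$, apply Leibniz' rule to

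$$G_\eta(p,x)-G_\eta(q,x)=\int_0^1\nabla_yG_\eta(q+t(p-q),x)\cdot(p-q)\,dt.$$

The $j$th derivative of the first factor is at most $C\eta^{-j}\theta_{C\eta}(f)$, and (A.3) controls the second factor.

By (A.1) and (A.4), $\|\nabla^kEa_*\|\le C\eta^{s+\kappa-k}\le C\eta^{\tau-k}$.

*(iii) Sampling the noise.* Fix $\ell$. For a dyadic cube $I$ of side $\ell$ with center $x_I$, round $\theta_{C_1\ell}(f(x_I,w))$ up to an integer power of two, and call the result $\Theta(I,w)$. For suitable constants $C_1,C_2$ and all $x\in I$,

$$\theta_{C\eta}(f(x,w))\le\Theta(I,w)\le2\theta_{C_2\ell}(f(x,w)).$$

By (A.1), $\sum_IE\,\Theta(I,W)\le Z:=C\ell^{\kappa-d}$.

Draw $(I,w)$ from the sub-probability measure $\Theta(I,w)P(dw)/Z$, where $P$ is the noise law, and put

$$\xi=Z\,\mathbb 1_I\,a_\ell(\cdot,w)/\Theta(I,w).$$

With the remaining probability put $\xi=0$. Then $E\xi=Ea_\ell$, and $\xi$ belongs to a dictionary of at most $n^C$ functions that does not depend on the model. By (A.4),

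$$|\nabla^k\xi|\le CZ\ell^s\eta^{-k},\qquad E|\nabla^k\xi(x)|^2\le CZ\ell^{2s}\eta^{-2k}E\,\theta_{C\eta}(f(x,W)).$$

Let $\bar\xi_\ell$ be the mean of $\eta^{-d}$ independent copies of $\xi$. Then

$$E\|\nabla^k(\bar\xi_\ell-Ea_\ell)\|\lesssim\eta^{-k}\big(\ell^{2s+\kappa-d}\eta^{d+\kappa}\big)^{1/2}.\tag{A.5}$$

In the regular case, this follows by integrating the variance over $x$ and using (A.1). In the Lipschitz case, $\nabla^k\xi$ is $n^C$-Lipschitz inside each cube of side $\eta$. So it suffices to apply (F1) on a grid of $n^C$ points, noting that $Z\eta^d\le C$.

The right side of (A.5) is monotone in $\ell$. Its values at $\ell=\eta$ and $\ell=\eta^{1/s}$ give the two terms in the definition of $\tau$, so it is $\lesssim\eta^{\tau-k}$. Choose realizations that attain (A.5), and put $\tilde g=\sum_\ell\bar\xi_\ell$. Then $\tilde g$ lies in a fixed set of log-cardinality $\lesssim\eta^{-d}$, and $R=P^fG_\eta-\tilde g$ satisfies

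$$\|\nabla^kR\|\lesssim\eta^{\tau-k}.$$

*(iv) The residual.* If $\eta=\eta_*$, then $k=0$ and $b_\eta=\eta$, so the functions $\tilde g$ form the required net.

Otherwise, (F2) on the cubes of side $b_\eta$ gives a piecewise polynomial whose distance from $R$ is $\lesssim b_\eta^s\eta^{\tau-s}$. It has $Cb_\eta^{-d}$ coefficients, each of size at most $n^C$. Rounding them to a sufficiently fine precision $n^{-C}$ adds $\lesssim b_\eta^{-d}$ to the log-cardinality.

Finally, $|P^fG_\eta|\le C\eta$, so truncating the net elements at this level does not increase any distance to $P^fG_\eta$. ■

**Proof of Lemma 3:** Let $\delta_\eta$ be the radius of $\mathcal H_\eta$, let $f$ be the true model under action $a$, and put

$$N_\eta=\max_v\Big|\frac1n\sum_iv(x_i)G_\eta(y_i,x_i)-\int vP^fG_\eta\,d\mu\Big|+\max_{v,h}\Big|\int vh\,d(\hat\mu-\mu)\Big|,$$

with $v\in\mathcal S_\eta$ and $h\in\mathcal H_\eta$. The second term vanishes in the regular case.

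For admissible $f'$, let $d_\eta(f')=\max_v|\int v(P^fG_\eta-P^{f'}G_\eta)\,d\mu|$. Replacing $P^{f'}G_\eta$ by a nearest net element gives

$$|\mathcal E_\eta(f')-d_\eta(f')|\le N_\eta+2\delta_\eta.$$

Taking $v=\operatorname{sign}(h-h')$ for net elements nearest to $P^fG_\eta$ and $P^{f'}G_\eta$ gives

$$\|P^fG_\eta-P^{f'}G_\eta\|_{L^1(\mu)}\le d_\eta(f')+4\delta_\eta.$$

Since $d_\eta(f)=0$, the definition of $\hat f$ implies

$$\|\hat\Gamma_aJ-\Gamma_aJ\|_{L^1(\mu)}\le\sum_\eta(2N_\eta+8\delta_\eta)+K/n.\tag{A.6}$$

By (A.1), (A.2) and Lemma 2, the variables averaged in $N_\eta$ are bounded by $C\eta$ and have second moments at most $C\eta^{2+\kappa}$. Thus (F1) gives

$$EN_\eta\lesssim\sqrt{\frac{\eta^{2+\kappa}}{nb_\eta^d}}+\frac{\eta}{nb_\eta^d}.$$

Put $e_\eta=\eta^\tau(\eta_*/\eta)^{\beta s/(2s+d)}$. By the choice of bandwidths, the square root is of order $e_\eta$, and $\delta_\eta\lesssim e_\eta$. The last term is of order $\eta^{-1-\kappa}e_\eta^2$, which is at most $e_\eta$ because $\tau\ge1+\kappa$.

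There are $O(\log n)$ scales, and $e_\eta$ is monotone in $\eta$. It therefore suffices to examine

$$e_1\asymp n^{-s/(2s+d)},\qquad e_{\eta_*}\asymp n^{-\tau/\beta}.$$

If $\tau=s+\kappa$, then $\tau/\beta\ge s/(2s+d)$. Otherwise $\tau/\beta$ is the second term of (1). ■

**Proof of Theorem 1:** The function $\hat J_{t+1}$ is tame and independent of block $t$. Apply Lemma 3 conditionally on it, and insert the result into Lemma 1. Since $H\le C\log m$, the claim follows. ■

**Proof of Theorem 2:** We give one general construction and then choose its parameters in three ways.

*(i) Smooth random fields.* Take dyadic $\eta\le1$ and $\ell\le1/2$, and $0<\epsilon\le1$ with $\epsilon\eta\le\ell^s$. Let $U\subset[0,1]^d$ be finite. Let $\psi$ be a smooth function on $[0,1]$, set to zero outside $[0,1)$, with $|\psi|\le1/2$ and $\int\psi=0$.

Let $I$ run over the dyadic cubes of side $\ell$ in $\mathcal X_0=\{x\in\mathcal X:x^1\le1/2\}$. Let $\chi_I$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside $I$ and equals one on the concentric cube of side $\ell/2$.

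Given signs $\sigma_{I,u,j}$, with $u\in U$ and $0\le j<d/\eta$, consider the density

$$\frac1{5d}\Big[1+\epsilon\sum_{I,j}\sigma_{I,u,j}\,\chi_I(x)\,\psi(t/\eta-j)\Big],\qquad t\in[-2d,3d].\tag{A.7}$$

We generate a variable $Y_u(x)$ with this density from a variable $\omega$ that is uniform on $[-2d,3d]$. Let $\Phi(b,\cdot)$ be the inverse of $z\mapsto z+b\int_0^z\psi$. The function $\Phi$ is smooth on $[-1,1]\times[0,1]$. Put $Y_u(x)=\omega$ if $\omega\notin[0,d)$. Otherwise, for $\omega\in[j\eta,(j+1)\eta)$, put

$$Y_u(x)=j\eta+\eta\,\Phi\Big(\epsilon\sum_I\sigma_{I,u,j}\chi_I(x),\ \omega/\eta-j\Big).$$

Then $|\nabla^kY_u|\le C\epsilon\eta\ell^{-k}\le C$ for $1\le k\le s$.

Let $u$ be uniform on $U$, and let $V\in[1/2,1]$ be a further independent variable. Define

$$\zeta_1(x)=\frac{u\cdot x-Y_u(x)}V,\qquad\zeta_a(x)=\frac{u\cdot x-\omega}V\quad(a\ge2).$$

These fields are bounded in $C^s$, and their values have bounded densities.

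*(ii) Two embeddings.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/2]$ and to zero on $[2/3,\infty)$. Let $\lambda>0$ be a small constant. In both embeddings $y^2,\dots,y^d$ are independent uniform variables, and $y^1\in[2/3,1]$. Let $g_\sigma(x)$ be the optimal action-value at time zero of action 1, minus that of action 2. All actions $a\ge2$ are identical.

In embedding (a), set

$$y^1=\tfrac56+\lambda\zeta_a(x),\qquad r=\lambda^3\chi(x^1)\,\eta\cos\frac{2\pi(y^1-5/6)}{\lambda\eta}.$$

No reward is earned after the first step. On $\mathcal X_0$ we therefore have

$$g_\sigma=\lambda^3\eta\,E\big[\cos(2\pi\zeta_1/\eta)-\cos(2\pi\zeta_2/\eta)\big].$$

In embedding (b), let $\omega'$ be independent and uniform on $[0,1]$, and set

$$y^1=\tfrac56+\lambda\big[\chi(x^1)\zeta_a(x)+(1-\chi(x^1))\omega'\big].$$

Action 1 has reward zero. The other actions have reward $\lambda\varrho(x^1)$, where $\varrho$ is smooth with compact support, vanishes on $[0,1/2]$, and equals $x^1-5/6$ on $[2/3,1]$. For $x^1\ge2/3$ the transition law depends on neither $x$ nor $a$. The optimal value at time one there is thus $\lambda(x^1-5/6)_+$ plus a constant. On $\mathcal X_0$ this gives

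$$g_\sigma=\alpha\lambda^2E\big[(\zeta_1)_+-(\zeta_2)_+\big].$$

For small $\lambda=\lambda(d,s,K,L)$, both embeddings satisfy Assumptions 1 and 2 and have transition densities bounded by some $D_0$. With uniform $\mu$ and $\nu$, they satisfy Assumption 5. For $s\ge2$, Assumption 6 holds for (b), and for (a) when $\eta=1$.

*(iii) A bound on the Bayes regret.* Below, the free signs $\sigma_i$ are independent and uniform, and there are at most $m^C$ of them. On $\mathcal X_0$ we will have $g_\sigma=\gamma\sum_i\sigma_ih_i$, with $\gamma>0$ and with $h_i$ supported in $\mathcal X_0$. Let $B$ satisfy $\sum_i\langle h_i,v\rangle^2\le B\|v\|_2^2$ for all $v$.

By (A.7), the density of $\zeta_1(x)$ has the form $p_0(z|x)+\sum_i\sigma_i\Delta_i(x,z)$, where $p_0$ is the density of $\zeta_2(x)$. The $\Delta_i$ vanish for $|z|>2d$, and $p_0\ge1/(10d)$ for $|z|\le2d$. Let $\Omega\ge m^{-C}$ bound $\sum_i\|\Delta_i(x,\cdot)\|_2^2$ for all $x$.

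Let $P_\sigma$ be the law of the learner's data and internal randomness, and let $P_0$ be this law when $\epsilon=0$. The chain rule, data processing, and the bound of KL by the chi-square divergence give, also under adaptive sampling,

$$E_\sigma\mathrm{KL}(P_\sigma\|P_0)\le10dMm\,E_\sigma\sup_x\Big\|\sum_i\sigma_i\Delta_i(x,\cdot)\Big\|_2^2\le CN\Omega,\qquad N=m\log m.$$

For the last step, $x\mapsto\Delta_i(x,\cdot)$ is $\frac12$-Hölder into $L^2$ with constant $m^C$. So the supremum reduces to a grid of $m^C$ points, where (F3) and a union bound apply.

Let $(1+v(x))/2$ be the probability that the returned policy begins with action 1 at $x$. Its regret is at least $\frac12\int_{\mathcal X_0}(|g_\sigma|-vg_\sigma)$. If the data follow $P_0$, then $v$ is independent of $\sigma$, and $\sum_i\sigma_i\langle h_i,v\rangle$ satisfies the hypothesis of (F4). Hence (F3) and (F4) give

$$E\,\mathrm{Reg}(\hat\pi)\ge c\gamma\Big[\int\Big(\sum_ih_i^2\Big)^{1/2}-C\sqrt{BN\Omega}\Big].\tag{A.8}$$

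*(iv) The first term of (1).* Use embedding (a) with $V=1$, $\psi(t)=\frac12\cos2\pi t$, and signs that do not depend on $j$. Integration against (A.7) gives

$$g_\sigma=\frac{\lambda^3\epsilon\eta}{20|U|}\sum_{I,u}\sigma_{I,u}h_{I,u},\qquad h_{I,u}(x)=\chi_I(x)\cos(2\pi u\cdot x/\eta).\tag{A.9}$$

At each $x$, at most $|U|$ of the $\Delta_i$ are non-zero, and each is at most $\epsilon/|U|$ in absolute value. So we may take $\Omega=C\epsilon^2/|U|$.

Choose $\eta=1$, $U=\{0\}$ and $\epsilon=\ell^s$. Then $B=\ell^d$, and the right side of (A.8) is at least $c\ell^s(1-C\sqrt{N\ell^{2s+d}})$. Taking $\ell$ to be a small dyadic multiple of order $N^{-1/(2s+d)}$ proves the bound $cN^{-s/(2s+d)}$ in both cases.

The second term of (1) can be the smaller one only if $s\ge2$ and $d\ge3$, which we now assume. Let $\epsilon=1$, let $\eta$ be small, and let $\ell$ be the smallest dyadic number with $\ell^s\ge\eta$. Then $q=\ell/\eta$ is an even integer. In each case we will verify

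$$|U|=q^{d-\kappa},\quad\gamma\asymp\frac{\eta^{1+\kappa}}{|U|},\quad\int\Big(\sum h_i^2\Big)^{1/2}\ge c\sqrt{|U|},\quad B=C\eta^d|U|,\quad\Omega=\frac{C\eta^\kappa}{|U|}.\tag{A.10}$$

For the third relation it suffices that $\sum h_i^2\le C|U|$ pointwise and $\int\sum h_i^2\ge c|U|$.

*(v) The Lipschitz case.* Use (A.9) with $U=\{1/q,2/q,\dots,1\}^d$. On each $I$ the cosines are orthogonal, so we may take $B=\ell^d=\eta^d|U|$. Each squared cosine has mean $1/2$ on the inner cube of side $\ell/2$. This gives (A.10).

*(vi) The regular case.* Use embedding (b), with all signs $\sigma_{I,u,j}$ independent and

$$U=\{1\}\times\{1/q,\dots,1\}^{d-1}.$$

Take $\psi=\Psi^{(d+2)}$ for a small non-zero $\Psi\in C_c^\infty(0,1)$. Let $V$ have a density $p_V\in C_c^\infty(1/2,1)$. Two integrations by parts give

$$g_\sigma=\frac{\alpha\lambda^2\eta^2E[1/V]}{5d|U|}\sum_{I,u,j}\sigma_{I,u,j}h_{I,u,j},\qquad h_{I,u,j}(x)=\chi_I(x)\Psi^{(d)}(u\cdot x/\eta-j).$$

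For fixed $u$ these functions have disjoint supports. On each inner cube, the sum of their squares runs through $q/2$ full periods in $x^1$. This gives the third relation in (A.10).

To bound $B$, let $u\ne u'$ have largest coordinate difference $k/q$, attained in coordinate $i$. In the direction $\mathbf e_i-u^i\mathbf e_1$, the function $u\cdot x$ is constant, while $u'\cdot x/\eta$ has derivative $\pm k/\ell$. Integrate by parts $d$ times in this direction. The derivatives fall only on $\chi_I^2$, so

$$|\langle h_{I,u,j},h_{I,u',j'}\rangle|\le Ck^{-d}\int_I|\Psi^{(d)}(u\cdot x/\eta-j)|\,|\Psi(u'\cdot x/\eta-j')|\,dx.$$

The sum over $j'$ is at most $Ck^{-d}\eta\ell^{d-1}$, and at most $Ck^{d-2}$ vectors $u'$ correspond to each $k$. Also $\|h_{I,u,j}\|_2^2\le C\eta\ell^{d-1}$. The absolute row sums of the Gram matrix are therefore at most $C\eta\ell^{d-1}=C\eta^d|U|$. This bounds its largest eigenvalue, and hence gives $B$.

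To bound $\Omega$, put $c_j=u\cdot x/\eta-j$. Then

$$\Delta_{I,u,j}(x,\eta z)=\frac{\chi_I(x)}{5d|U|}\int v\,p_V(v)\,\psi(c_j-zv)\,dv.$$

The integral is bounded, and it vanishes unless $|z|\ge|c_j|-1$. One integration by parts yields a factor $1/|z|$ and leaves an integrand supported on an interval of length $1/|z|$. So the integral is at most $C\min(1,z^{-2})$ in absolute value, and

$$\|\Delta_{I,u,j}(x,\cdot)\|_2^2\le C\eta\,|U|^{-2}(1+|c_j|)^{-3}.$$

Summing over $j$ and $u$ completes (A.10).

*(vii) Conclusion.* By (A.8) and (A.10),

$$E\,\mathrm{Reg}(\hat\pi)\ge c\,\frac{\eta^{1+\kappa}}{\sqrt{|U|}}\left(1-C\sqrt{\frac{N\eta^{d+\kappa}}{|U|}}\right),\qquad|U|\asymp\eta^{-(d-\kappa)(1-1/s)}.$$

Choose a dyadic $\eta\asymp N^{-1/(2d-(d-\kappa)/s)}$ so that the parenthesis is at least $1/2$. The resulting exponent is the second term of (1). Some choice of signs does at least as badly as the average. ■

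**Proof of Corollary 1:** To obtain a transition for action $a$, draw $t$ uniformly from $\{0,\dots,T-1\}$, act uniformly at random before time $t$, and then take $a$. The law of $X_t$ under any policy is at most $M^t$ times its law under random actions. So Assumptions 4 and 5 hold with $m=\lfloor N/M\rfloor$ and $D=TM^{T-1}$, and Theorem 1 applies.

Conversely, $N$ episodes with uniform $\nu$ can be simulated by $NT$ adaptively chosen transitions, so Theorem 2 applies. ■

**Proof of Theorem 3:** In the upper bound, all constants are absolute. We may assume $m\ge d^3T^3$, because the regret never exceeds $2KT$. Run (3) and (4) with affine admissible models and with $G$ itself as the only piece.

By the recursion in the proof of Lemma 1, $|G|\le KT$. Moreover, $y\mapsto G(y,x)$ and $x\mapsto G(f'(x,w),x)$ both have Lipschitz constant at most $K(2+L)^T$. Put

$$\delta=\frac1{d^2m(2+L)^T},\qquad\Lambda=T\log((2+L)dm).$$

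Apply Hoeffding's inequality on a grid of mesh $\delta$ in $\mathcal X$, which has log-cardinality at most $Cd\Lambda$. It shows that each $P^{f'}G$ is uniformly within $CKT\sqrt{d\Lambda/k}+CK/m$ of an average of $k$ functions $G(f'(x,w),x)$.

Rounding the affine coefficients to multiples of $\delta$ changes this average by at most $K/m$. We obtain a net of log-cardinality at most $Ckd^2\Lambda$. With $k=\lceil\sqrt{n/d}\,\rceil$, inequality (A.6) and Hoeffding's inequality bound the expected error of one update by

$$CKT\left(\sqrt{d\Lambda/k}+\sqrt{kd^2\Lambda/n}\right)\le CKT\,(d^3\Lambda^2/n)^{1/4}.$$

Lemma 1, with $n=\lfloor m/T\rfloor$, gives the upper bound.

For the lower bound, repeat part (v) of the proof of Theorem 2 with $\ell=1/2$, $q=\ell/\eta$ and the single cube $I=[0,1/2]^d$. Replace $\chi_I$ in (A.7) by the constant one. Then $Y_u$ does not depend on $x$, so the system is affine. Count regret only on $I$, using $h_u=\mathbb 1_I\cos(2\pi u\cdot x/\eta)$. The relations (A.10) hold with $|U|=(2\eta)^{-d}$, so the regret is at least

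$$c\,\eta^{1+d/2}\big(1-C\sqrt{N\eta^{2d}}\big).$$

A sufficiently small $\eta\asymp N^{-1/(2d)}$ gives the claim. ■

**Proof of Theorem 4:** Put $R=\sqrt d$. For a unit vector $u$ and $|t|\le2R$, let

$$y^1=\tfrac12+\lambda(u\cdot x-t-\omega),$$

where $\omega$ is uniform on $[0,3R]$, $\lambda$ is a small constant, and the other coordinates are uniform. This system is affine and has a bounded density. Its expectation $\Gamma_aJ$ is a fixed positive multiple of $g_{u,t}(x)=(u\cdot x-t)_+^2$.

Let $B_xg=\sum_ik_i(x)g(x_i)-g(x)$. By Jensen's inequality, the expected error at $x$, given the starting points, is at least $c|B_xg_{u,t}|$.

Take a smooth radial function $\varphi$ supported in the unit ball, with $\varphi(0)=1$. Fourier inversion in polar coordinates gives $\varphi(z)=\int_{|u|=1}h(u\cdot z)\,du$, where $h$ and all its derivatives are bounded.

With $b=cm^{-1/d}$, at least half of $\mathcal X$ lies farther than $b$ from all starting points. Fix such an $x$. Then $B_x$ applied to $\varphi((\cdot-x)/b)$ equals $-1$.

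Let $H_u(z)$ be $h((z-u\cdot x)/b)$ times a fixed smooth cutoff that equals one on $[-R,R]$ and is supported in $(-2R,2R)$. Then $|H_u'''|\le Cb^{-3}$, and Taylor's formula gives

$$\varphi\big((x'-x)/b\big)=\tfrac12\iint H_u'''(t)\,g_{u,t}(x')\,dt\,du,\qquad x'\in\mathcal X.$$

Applying $B_x$ yields $\iint|B_xg_{u,t}|\,dt\,du\ge cb^3$. Integrate over $x$ and take expectations over the starting points. By Fubini's theorem, some fixed $(u,t)$ has $E\int|B_xg_{u,t}|\,dx\ge cb^3$. ■
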